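\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Thm}{Theorem}[section]

\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bOme}{\boldsymbol{\Omega}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\limP}{\xrightarrow{\ P\ }}
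\newcommand{\limd}{\xrightarrow{\ \textup{d}\ }}

\begin{document}

\title{A Short Proof of Asymptotic Normality for a High Dimensional Mean Test under Temporal Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the null limit theorems of Hu, Wang and Feng (2025) for a high-dimensional mean test under a linear process model. The original argument combines $M$-dependent approximation, blocking, Lindeberg replacement and a limit theorem for Gaussian time series. We use none of these. We sum over time first, couple each of the resulting independent coordinates with a normal variable, and carry the coupling over to the test statistic by one variance inequality. The same inequality leads to the consistency of the estimated mean and variance. Both theorems are proved under the original assumptions, and the only central limit theorem used is Lyapunov's.
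\end{abstract}

\section{Introduction}

Panels of asset returns and many other data sets record hundreds of variables that are correlated with one another and over time. A natural test for the mean of such data is built on the squared length of the sample average. Serial dependence changes both the center and the scale of this quantity, and it also complicates the derivation of its null distribution.

For independent observations, tests of this kind were studied by \citet{bai1996} and \citet{chen2010}, who obtained normal limits from the martingale central limit theorem. \citet{wangxu2022} used a Gaussian approximation that allows arbitrary covariance matrices. A survey of these and other tests is given by \citet{huang2022}.

For dependent observations, \citet{ayyala2017} treated $M$-dependent Gaussian processes, with a correction by \citet{cho2019}, and \citet{zhang2025} treated $\beta$-mixing processes. \citet{hu2025} considered linear processes whose innovations have four finite moments. They showed that their statistic is asymptotically normal, first with known and then with estimated mean and variance. The same model is used for change point inference by \citet{wang2025}. \citet{wang2026} allow more general dependence in that problem, but require sub-Gaussian tails.

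In this paper we reprove both theorems of \citet{hu2025} at full strength. In their model, the sample average is a linear image of a vector with independent and identically distributed (i.i.d.) coordinates. The one-dimensional central limit theorem lets us place each coordinate close to a normal variable in $L^4$. A centered quadratic form is stable under such a perturbation, with a constant that does not depend on the dimension. The problem is thereby reduced to a weighted sum of independent chi-square variables, and no rate of convergence is needed for the coupling.

Section 2 recalls the test, compares the proofs and states the theorems. Section 3 discusses the scope of the argument. The complete proofs are in the Appendix. Since the test is unchanged, we refer to \citet{hu2025} for simulations and data analysis.

\section{Methods}

\subsection{Test statistic}

Let $\bX_1,\dots,\bX_n\in\mathbb{R}^p$ be observations from a stationary series, and write $\bmu=\E\bX_t$, $\bGam_h=\Cov(\bX_t,\bX_{t+h})$ and $\bar{\bX}_n=n^{-1}\sum_{t=1}^n\bX_t$. For the problem
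\[
H_0:\bmu=\boldsymbol{0}\quad\text{versus}\quad H_1:\bmu\neq\boldsymbol{0},
\]
\citet{hu2025} introduced the statistic
\begin{equation}\label{Tn}
T_n=\frac12\bigg(n\bar{\bX}_n^\top\bar{\bX}_n-\frac1n\sum_{t=1}^n\bX_t^\top\bX_t\bigg).
\end{equation}

Their derivation of its limit, the only one we know of, takes thirteen lemmas. It truncates the series to an $M$-dependent one, divides time into large and small blocks, replaces the large blocks by Gaussian ones in turn, and then applies the theorem of \citet{ayyala2017} and \citet{cho2019}. Their analysis of the variance estimator passes through the variance of a quartic form in the innovations, which in general involves eighth moments. We bound that estimator in $L^1$, where four moments suffice.

Another route would be to quote a central limit theorem for quadratic forms, such as those of \citet{dejong1987} and \citet{bhansali2007b}; see \citet{bhansali2007a} for quadratic forms of linear processes. This would move the main step into the martingale arguments behind those theorems. The coupling makes that step unnecessary.

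Our ingredients are classical, and the contribution is their combination. Lemma~\ref{Lem var} is a bilinear version of the usual variance bound for quadratic forms \citep{whittle1960}. Lemma~\ref{Lem coupling} is a central limit theorem in Mallows distance \citep{bickel1981,johnson2005}, and comparing two statistics by coupling their i.i.d.\ inputs is the method used by \citet{bickel1981} for the bootstrap. The reduction of partial sums of a linear process to partial sums of its innovations is standard \citep{phillips1992}. The conditioning argument in Lemma~\ref{Lem moments}(ii) is also used by \citet{hu2025}. All three lemmas are proved below.

\subsection{Main results}

We work under the assumptions of \citet{hu2025}. Their theorems refer to ``Assumptions 1--4'', but their paper states only the following three, and no other is needed.

\begin{description}
\item[Assumption 1.] $\bX_t=\bmu+\bSig^{1/2}\bY_t$ and $\bY_t=\sum_{k=0}^\infty b_k\bZ_{t-k}$, where the $b_k$ are real numbers. The coordinates $Z_{t,j}$ of the vectors $\bZ_t$, $t\in\mathbb{Z}$, are i.i.d.\ with mean $0$, variance $1$ and fourth moment $\kappa<\infty$.
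\item[Assumption 2.] The largest eigenvalue of $\bSig$ is at most $C_0$, and $\tr(\bSig)\geq C_1p$, for constants $C_0,C_1>0$.
\item[Assumption 3.] (i) $b_k=o(k^{-5})$; (ii) $s=\sum_{k=0}^\infty b_k\neq0$; (iii) $p\to\infty$ and $p=O(n)$ as $n\to\infty$.
\end{description}

Put $\bOme=\bGam_0+2\sum_{h=1}^\infty\bGam_h$ and
\[
M=\lceil\min(n,p)^{1/8}\rceil,\qquad
\mu_n=\sum_{h=1}^M\Big(1-\frac hn\Big)\tr(\bGam_h),\qquad
\sigma_n^2=\frac12\tr(\bOme^2).
\]

\begin{Thm}[\citealt{hu2025}, Theorem 2.1]\label{Th 1}
If Assumptions 1--3 and $H_0$ hold, then
\[
(T_n-\mu_n)/\sigma_n\limd N(0,1)\quad\text{as } n\to\infty.
\]
\end{Thm}

The test itself uses estimates of $\mu_n$ and $\sigma_n^2$. Write $\tilde G_{t,u}=(\bX_t-\bar{\bX}_n)^\top(\bX_u-\bar{\bX}_n)$. The estimator of the mean is
\[
\hat\mu_n=\sum_{h=1}^M\Big(1-\frac hn\Big)\tr(\hat{\bGam}_h),\qquad
\tr(\hat{\bGam}_h)=\frac1n\sum_{t=1}^{n-h}\tilde G_{t,t+h}.
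\]
For the variance, let $m=\lfloor n/2\rfloor$ and $\mathcal I_h=\{(t,u):1\leq t\leq m-h,\ t+m\leq u\leq n-h\}$, and set
\[
S_{h_1,h_2}=\frac1{|\mathcal I_{h_2}|}\sum_{(t,u)\in\mathcal I_{h_2}}\tilde G_{t,u}\,\tilde G_{t+h_1,u+h_2},\qquad
\hat\sigma_n^2=\frac12\sum_{h_1=0}^M\sum_{h_2=0}^M w_{h_1}w_{h_2}S_{h_1,h_2},
\]
where $w_0=1$ and $w_h=2$ for $h\geq1$. Because
\begin{equation}\label{count}
|\mathcal I_h|=\sum_{t=1}^{m-h}(n-h-m-t+1)=(m-h)\Big(n-\frac h2-\frac{3m}2+\frac12\Big),
\end{equation}
these are exactly the estimators in equations (6)--(8) of \citet{hu2025}.

\begin{Thm}[\citealt{hu2025}, Theorem 2.2]\label{Th 2}
If Assumptions 1--3 and $H_0$ hold, then
\[
(T_n-\hat\mu_n)/\sqrt{\hat\sigma_n^2}\limd N(0,1)\quad\text{as } n\to\infty.
\]
\end{Thm}

The proof shows that $P(\hat\sigma_n^2\leq0)\to0$, so the ratio may be defined arbitrarily on that event.

\section{Conclusion}

Both limit theorems follow from a one-dimensional coupling and a variance inequality. The argument also shows what each assumption is for. In Theorem~\ref{Th 1}, the condition $p=O(n)$ and the precise decay of $b_k$ serve only to replace $\E T_n$ by $\mu_n$. With no relation between $p$ and $n$, the same proof gives $(T_n-\E T_n)/\sigma_n\limd N(0,1)$ under $H_0$ and Assumption 1, provided that $\sum_k k|b_k|<\infty$, $s\neq0$ and $\lambda_{\max}^2(\bSig)/\tr(\bSig^2)\to0$.

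The coupling relies on the independence of the $p$ coordinate processes of $\bY_t$. General matrix-valued filters and mixing processes, which lie outside Assumption 1, would need further arguments.

\appendix

\section{Notations}

From now on, Assumptions 1--3 and $H_0$ are in force. For a real random variable $U$, let $\|U\|_q=(\E|U|^q)^{1/q}$ and $\sd(U)=\|U-\E U\|_2$. Note that $\sd$ satisfies the triangle inequality. The Frobenius norm is $\|\cdot\|_F$. The letter $C$ denotes constants that depend neither on $n$ nor on any time or lag index. Put
\[
\tau=\|\bSig\|_F,\qquad a_h=\sum_{k=0}^\infty b_kb_{k+h},\qquad G_{t,u}=\bX_t^\top\bX_u,\qquad W_{t,u}=\bZ_t^\top\bSig\bZ_u.
\]
Then $\bGam_h=a_h\bSig$, $a_0+2\sum_{h\geq1}a_h=s^2$ and $|a_h|\leq C\sup_{k\geq h}|b_k|$. With the Cauchy--Schwarz inequality, the assumptions give
\begin{equation}\label{basic}
\sigma_n=\frac{s^2\tau}{\sqrt2},\qquad a_h=o(h^{-5}),\qquad C_1p\leq\tr(\bSig)\leq\sqrt p\,\tau\leq C\sqrt n\,\tau.
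\end{equation}
In particular $\tau\to\infty$. The series defining $\bY_t$ converges absolutely in $L^4$, so
\begin{equation}\label{expand}
G_{t,u}=\sum_{k,l\geq0}b_kb_lW_{t-k,u-l}
\end{equation}
converges absolutely in $L^2$, and a product of two such series converges absolutely in $L^1$.

Apart from Slutsky's and Fatou's lemmas, we quote two textbook results \citep[Theorems 27.3 and 25.6]{billingsley1995}.
\begin{itemize}
\item \emph{Lyapunov's theorem.} If, for each $n$, the finitely many variables $\eta_{n,j}$ are independent and centered with $\sum_j\E\eta_{n,j}^2=1$, and if $\sum_j\E\eta_{n,j}^4\to0$, then $\sum_j\eta_{n,j}\limd N(0,1)$.
\item \emph{Skorokhod's theorem.} If real random variables satisfy $\eta_n\limd\eta$, then some probability space carries variables $\eta_n'$ and $\eta'$, with the laws of $\eta_n$ and $\eta$, such that $\eta_n'\to\eta'$ almost surely.
\end{itemize}

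\section{Important Lemmas}

\begin{Lem}\label{Lem var}
Let $(U_i,V_i)$, $1\leq i\leq N$, be i.i.d.\ pairs of centered variables with finite fourth moments. The two members of a pair may be dependent. For every real $N\times N$ matrix $\bA$,
\[
\sd\bigg(\sum_{i,j}A_{ij}U_iV_j\bigg)\leq\sqrt2\,\|U_1\|_4\|V_1\|_4\|\bA\|_F.
\]
\end{Lem}

\begin{proof}
Split the sum into the terms $A_{ii}U_iV_i$ and, for $i<j$, the terms $A_{ij}U_iV_j+A_{ji}U_jV_i$. Distinct terms are uncorrelated. Indeed, two diagonal terms are independent. In any other case, one of the two is an off-diagonal term with an index absent from the other, and it integrates to zero over the pair with that index. Now add the variances, using $\|U_iV_j\|_2\leq\|U_1\|_4\|V_1\|_4$ and $(|A_{ij}|+|A_{ji}|)^2\leq2(A_{ij}^2+A_{ji}^2)$.
\end{proof}

\begin{Lem}\label{Lem moments}
\textup{(i)} For every real $n\times n$ matrix $\bA$, we have $\sd(\sum_{t,u}A_{tu}G_{t,u})\leq C\tau\|\bA\|_F$.

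\noindent\textup{(ii)} $\E W_{t,t}^2\leq Cn\tau^2$, and $\E W_{t,u}^4\leq C\tau^4$ for $t\neq u$.
\end{Lem}

\begin{proof}
(i) For fixed $k$ and $l$, the sum $\sum_{t,u}A_{tu}W_{t-k,u-l}$ is a quadratic form in finitely many $Z_{r,j}$. Its matrix is $\bA\otimes\bSig$ bordered by zeros. By Lemma~\ref{Lem var} with $U_i=V_i$, its standard deviation is at most $\sqrt{2\kappa}\,\tau\|\bA\|_F$. The claim follows from \eqref{expand} and the triangle inequality.

(ii) For positive semi-definite $\bB$, Lemma~\ref{Lem var} gives
\[
\E(\bZ_t^\top\bB\bZ_t)^2\leq\tr^2(\bB)+2\kappa\|\bB\|_F^2\leq(1+2\kappa)\tr^2(\bB).
\]
The choice $\bB=\bSig$ and \eqref{basic} give the first bound. For the second, condition on $\bZ_u$ and take $\bB=\bSig\bZ_u\bZ_u^\top\bSig$, and then take $\bB=\bSig^2$:
\[
\E W_{t,u}^4\leq(1+2\kappa)\,\E(\bZ_u^\top\bSig^2\bZ_u)^2\leq(1+2\kappa)^2\tau^4.\qedhere
\]
\end{proof}

\begin{Lem}\label{Lem coupling}
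Let $\xi_n=(s\sqrt n)^{-1}\sum_{t=1}^nY_{t,1}$. Some probability space carries variables $\xi_n'$ with the law of $\xi_n$, and a variable $g\sim N(0,1)$, such that $\|\xi_n'-g\|_4\to0$.
\end{Lem}

\begin{proof}
Let $\zeta_n=n^{-1/2}\sum_{t=1}^nZ_{t,1}$. Then $\zeta_n\limd N(0,1)$ by Lyapunov's theorem, and $\E\zeta_n^4=3+(\kappa-3)/n$. The sums $\sum_{t=1}^nZ_{t-k,1}$ and $\sum_{t=1}^nZ_{t,1}$ differ by at most $2k$ terms, so
\[
\|\xi_n-\zeta_n\|_4\leq Cn^{-1/2}\sum_{k\geq0}k|b_k|\to0.
\]
Hence $\xi_n\limd N(0,1)$ and $\E\xi_n^4\to3$. Skorokhod's theorem provides $\xi_n'\to g$ almost surely. Fatou's lemma, applied to $8(\xi_n')^4+8g^4-(\xi_n'-g)^4\geq0$, gives $48\leq48-\limsup_n\E(\xi_n'-g)^4$.
\end{proof}

\subsection{Proof of Theorem \ref{Th 1}}

Let $\bxi=(s\sqrt n)^{-1}\sum_{t=1}^n\bY_t$ and $D_n=n^{-1}\sum_{t=1}^nG_{t,t}$. The coordinates of $\bxi$ are i.i.d.\ with the law of $\xi_n$, and \eqref{Tn} reads $2T_n=s^2\bxi^\top\bSig\bxi-D_n$. Therefore
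\begin{equation}\label{decomp}
\frac{T_n-\mu_n}{\sigma_n}
=\frac{\bxi^\top\bSig\bxi-\E(\bxi^\top\bSig\bxi)}{\sqrt2\,\tau}
-\frac{D_n-\E D_n}{2\sigma_n}+\frac{\E T_n-\mu_n}{\sigma_n}.
\end{equation}
Parts 1 and 2 show that the first term tends to $N(0,1)$. Part 3 shows that the other two are negligible.

\subsubsection{Part 1}

Let $\bg\sim N(\boldsymbol{0},\bI_p)$, and let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $\bSig$. We have $\sum_j\lambda_j^2=\tau^2$ and $\sum_j\lambda_j^4/\tau^4\leq C_0^2/\tau^2\to0$. By rotation invariance and Lyapunov's theorem,
\begin{equation}\label{gauss}
\frac{\bg^\top\bSig\bg-\E(\bg^\top\bSig\bg)}{\sqrt2\,\tau}
\overset{\textup{d}}{=}\sum_{j=1}^p\frac{\lambda_j(g_j^2-1)}{\sqrt2\,\tau}\limd N(0,1).
\end{equation}

\subsubsection{Part 2}

Form vectors $\bxi'$ and $\bg$ from $p$ independent copies of the pair $(\xi_n',g)$ in Lemma~\ref{Lem coupling}. Then $\bxi'$ has the law of $\bxi$, and $\bg\sim N(\boldsymbol{0},\bI_p)$. Since $\bSig$ is symmetric, Lemma~\ref{Lem var} gives
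\begin{align*}
\sd\big\{(\bxi')^\top\bSig\bxi'-\bg^\top\bSig\bg\big\}
&=\sd\big\{(\bxi'-\bg)^\top\bSig(\bxi'+\bg)\big\}\\
&\leq\sqrt2\,\|\xi_n'-g\|_4\,\|\xi_n'+g\|_4\,\tau=o(\tau).
\end{align*}
So the two forms, each centered at its own mean, differ by $o_p(\tau)$. By \eqref{gauss}, the first term of \eqref{decomp} converges in distribution to $N(0,1)$.

\subsubsection{Part 3}

Lemma~\ref{Lem moments}(i) with $\bA=\bI_n/n$ gives $\sd(D_n)\leq C\tau/\sqrt n=o(\sigma_n)$. Next, $T_n=n^{-1}\sum_{t<u}G_{t,u}$ has mean $\sum_{h=1}^{n-1}(1-h/n)a_h\tr(\bSig)$. Since $p\leq C\min(n,p)\leq CM^8$, \eqref{basic} yields
\[
|\E T_n-\mu_n|\leq\tr(\bSig)\sum_{h>M}|a_h|=o(\sqrt p\,\tau M^{-4})=o(\sigma_n).
\]
The theorem follows from \eqref{decomp} and Slutsky's lemma.\qed

\subsection{Proof of Theorem \ref{Th 2}}

By Theorem~\ref{Th 1} and Slutsky's lemma, it is enough to show that $(\hat\mu_n-\mu_n)/\sigma_n\limP0$ and $\hat\sigma_n^2/\sigma_n^2\limP1$. Recall that $M\to\infty$ and $M\leq2n^{1/8}$.

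\subsubsection{Part 1}

The variable $\bX_t^\top\bar{\bX}_n=n^{-1}\sum_uG_{t,u}$ has mean at most $C\tr(\bSig)/n\leq C\tau/\sqrt n$ in absolute value. By Lemma~\ref{Lem moments}(i), its standard deviation is at most $C\tau/\sqrt n$. Hence $\|\bX_t^\top\bar{\bX}_n\|_2\leq C\tau/\sqrt n$, and averaging over $t$ gives the same bound for $\bar{\bX}_n^\top\bar{\bX}_n$. Thus
\begin{equation}\label{center}
\|\tilde G_{t,u}-G_{t,u}\|_2\leq C\tau/\sqrt n,\qquad 1\leq t,u\leq n.
\end{equation}
Likewise, $n^{-1}\sum_{t=1}^{n-h}G_{t,t+h}$ has standard deviation at most $C\tau/\sqrt n$, and its mean differs from $\tr(\bGam_h)$ by $h|a_h|\tr(\bSig)/n\leq C\tau/\sqrt n$. With \eqref{center}, this gives $\|\tr(\hat{\bGam}_h)-\tr(\bGam_h)\|_2\leq C\tau/\sqrt n$. Summing over $h$,
\[
\|\hat\mu_n-\mu_n\|_2\leq CM\tau/\sqrt n=o(\sigma_n).
\]

\subsubsection{Part 2}

Take $n$ so large that $m-M>n/4$. Fix $0\leq h_1,h_2\leq M$ and write $\mathcal I=\mathcal I_{h_2}$. By \eqref{count}, $|\mathcal I|\geq n^2/32$. We shall prove
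\begin{equation}\label{Sbound}
\|S_{h_1,h_2}-a_{h_1}a_{h_2}\tau^2\|_1\leq C\tau^2/\sqrt n.
\end{equation}
Let $S^*$ be defined like $S_{h_1,h_2}$, with $G$ in place of $\tilde G$.

\medskip
\noindent\textbf{Step 1.} We first prove \eqref{Sbound} for $S^*$. For $\bk=(k_1,k_2,k_3,k_4)\in\{0,1,\dots\}^4$, put
\begin{gather*}
\beta_{\bk}=b_{k_1}b_{k_2}b_{k_3}b_{k_4},\qquad
\delta_{\bk}=\mathbf 1\{k_3=k_1+h_1,\ k_4=k_2+h_2\},\\
R_{\bk}=\frac1{|\mathcal I|}\sum_{(t,u)\in\mathcal I}W_{t-k_1,\,u-k_2}\,W_{t+h_1-k_3,\,u+h_2-k_4}.
\end{gather*}
Since $\sum_{\bk}\beta_{\bk}\delta_{\bk}=a_{h_1}a_{h_2}$, the expansion \eqref{expand} gives
\begin{equation}\label{Sexpand}
S^*-a_{h_1}a_{h_2}\tau^2=\sum_{\bk}\beta_{\bk}(R_{\bk}-\delta_{\bk}\tau^2).
\end{equation}

Suppose that $\max_ik_i\leq n/4$. In each summand of $R_{\bk}$, the times $t-k_1$ and $t+h_1-k_3$ are at most $t+M$. The times $u-k_2$ and $u+h_2-k_4$ are at least $t+m-n/4>t+M$. By independence, the summand has mean
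\[
\tr\big\{\bSig\,\E(\bZ_{u-k_2}\bZ_{u+h_2-k_4}^\top)\,\bSig\,\E(\bZ_{t+h_1-k_3}\bZ_{t-k_1}^\top)\big\}=\delta_{\bk}\tau^2.
\]
Its second moment is at most $C\tau^4$, by Lemma~\ref{Lem moments}(ii) and the Cauchy--Schwarz inequality. Each summand involves at most four of the vectors $\bZ_r$, and each $\bZ_r$ occurs in at most $4n$ summands. So each summand is correlated with at most $16n$ summands, and
\[
\|R_{\bk}-\delta_{\bk}\tau^2\|_1^2\leq\Var(R_{\bk})\leq\frac{16n\cdot C\tau^4}{|\mathcal I|}\leq\frac{C\tau^4}{n}.
\]
As $\sum_{\bk}|\beta_{\bk}|<\infty$, these $\bk$ contribute at most $C\tau^2/\sqrt n$ to the $L^1$ norm of \eqref{Sexpand}.

The remaining $\bk$ have total weight $\sum|\beta_{\bk}|\leq C\sum_{k>n/4}|b_k|\leq Cn^{-4}$. For them, Lemma~\ref{Lem moments}(ii) gives
\[
\|R_{\bk}-\delta_{\bk}\tau^2\|_1\leq\sup_{t,u}\E W_{t,u}^2+\tau^2\leq Cn\tau^2.
\]
They contribute at most $C\tau^2/n^3$, which proves \eqref{Sbound} for $S^*$.

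\medskip
\noindent\textbf{Step 2.} We now restore the sample mean. If $u-t>n/4$, then \eqref{basic} and Lemma~\ref{Lem moments}(i) give
\[
\|G_{t,u}\|_2\leq|a_{u-t}|\tr(\bSig)+C\tau\leq C\tau,
\]
and $\|\tilde G_{t,u}\|_2\leq C\tau$ by \eqref{center}. For $(t,u)\in\mathcal I$, these bounds apply both to $(t,u)$ and to $(t',u')=(t+h_1,u+h_2)$. Hence, by \eqref{center},
\begin{align*}
\|\tilde G_{t,u}\tilde G_{t',u'}-G_{t,u}G_{t',u'}\|_1
&\leq\|\tilde G_{t,u}-G_{t,u}\|_2\|\tilde G_{t',u'}\|_2+\|G_{t,u}\|_2\|\tilde G_{t',u'}-G_{t',u'}\|_2\\
&\leq C\tau^2/\sqrt n.
\end{align*}
Averaging over $\mathcal I$ gives $\|S_{h_1,h_2}-S^*\|_1\leq C\tau^2/\sqrt n$, and \eqref{Sbound} follows.

\medskip
Finally, summing \eqref{Sbound} over $h_1$ and $h_2$,
\[
\bigg\|\frac{2\hat\sigma_n^2}{\tau^2}-\Big(a_0+2\sum_{h=1}^Ma_h\Big)^2\bigg\|_1\leq\frac{CM^2}{\sqrt n}\to0.
\]
The squared sum tends to $s^4=2\sigma_n^2/\tau^2>0$. Therefore $\hat\sigma_n^2/\sigma_n^2\limP1$.\qed

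\end{document}
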